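# A short proof of the $H$-differentiability and calmness theorems for circular cone functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal L_\theta$ be the circular cone of half-aperture $\theta\in(0,\pi/2)$ in $\mathbb R^n$, $n\ge 2$, and let $f^{\mathcal L_\theta}$ be the vector-valued function that a function $f:\mathbb R\to\mathbb R$ induces through the spectral decomposition. Zhou, Chang and Chen proved that $f^{\mathcal L_\theta}$ is $H$-differentiable (respectively, calm) at a point exactly when $f$ is so at its two spectral values. They also gave explicit $H$-differentials and bounds on the calmness modulus. We give a short, self-contained proof of these results. It rests on subtracting from $f$ a linear function with the secant slope, after which the spectral vectors need not be differentiated and one argument covers points on and off the axis of the cone. The proof also yields the exact calmness modulus, which answers a question of those authors.

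**Keywords** Circular cone · $H$-differential · Calmness modulus · Divided difference

**Mathematics Subject Classification** 26A27 · 26B05 · 26B35 · 49J52

## 1 Introduction

Many methods of conic optimization use maps obtained by applying a scalar function to the spectral values of a vector. It is therefore useful to know how the regularity of such a map is determined by that of the scalar function. This has been studied for the second-order cone in [4] and for symmetric cones in [8]. Here we consider the circular cone

$$\mathcal L_\theta:=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x\|\cos\theta\le x_1\},\qquad n\ge2,\quad \theta\in(0,\tfrac\pi2),$$

which is the second-order cone when $\theta=\pi/4$.

We write the spectral decomposition of Zhou and Chen [10] as follows. Put $\kappa_1:=-\cot\theta$ and $\kappa_2:=\tan\theta$. Let $\bar x_2:=x_2/\|x_2\|$ if $x_2\neq0$, and let $\bar x_2$ be an arbitrary unit vector otherwise. The spectral values and spectral vectors of $x$ are

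$$\lambda_i(x):=x_1+\kappa_i\|x_2\|,\qquad u_x^{(i)}:=\frac1{1+\kappa_i^2}\begin{bmatrix}1\\ \kappa_i\bar x_2\end{bmatrix},\qquad i=1,2. \tag{1}$$

Thus $u_x^{(1)}=(\sin^2\theta,-\sin\theta\cos\theta\,\bar x_2)$ and $u_x^{(2)}=(\cos^2\theta,\sin\theta\cos\theta\,\bar x_2)$, whence

$$u_x^{(1)}+u_x^{(2)}=e:=(1,0,\dots,0),\qquad \lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)}=x. \tag{2}$$

The circular cone function of $f:\mathbb R\to\mathbb R$ is

$$f^{\mathcal L_\theta}(x):=f(\lambda_1(x))u_x^{(1)}+f(\lambda_2(x))u_x^{(2)}. \tag{3}$$

For $x_2=0$ it equals $f(x_1)e$, regardless of the choice of $\bar x_2$.

The transfer of continuity, Lipschitz continuity, differentiability and semismoothness between $f$ and $f^{\mathcal L_\theta}$ was treated in [3,11]. The $H$-differentiability of the analogous maps for symmetric cones was studied in [2]. The closest work to ours is that of Zhou, Chang and Chen [9]. Their main result [9, Theorem 4.1] converts $H$-differentials of $f$ into an $H$-differential of $f^{\mathcal L_\theta}$ and back, and its companion [9, Theorem 3.1] deals with calmness. Theirs is the only proof of these statements in full that we know of. To pass from $f$ to $f^{\mathcal L_\theta}$, it computes limits of the two blocks of a difference quotient, separately for $x_2=0$ and $x_2\ne0$, and assembles them into matrices. The second case involves the derivative of $x_2\mapsto x_2/\|x_2\|$. Calmness is proved by a different chain of estimates.

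We replace all of these computations by one identity (Lemma 2.1(a)) and its limiting form (Proposition 2.1). By (2), subtracting $bt$ from $f(t)$ subtracts $by$ from $f^{\mathcal L_\theta}(y)$. A suitable $b$ makes the two values at $\lambda_1(x)$ and $\lambda_2(x)$ equal. The motion of the spectral vectors then has no first-order effect, because their sum is constant. This gives both theorems of [9] with no additional assumption on $f$, and it gives the calmness modulus exactly.

The ingredients are classical. Comparing a function with its interpolant on the spectrum is standard for matrix functions [6, Chapter 1]. The matrices in (6) below have the divided-difference form familiar from the Daleckii–Krein formula [1, Chapter V] and its conic versions [3,4,8]. For the easy implications, from $f^{\mathcal L_\theta}$ to $f$, we keep the argument of [9], namely restriction to a line.

As for notation, $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm. We write $r^k=o(\rho_k)$ if $\|r^k\|\le\varepsilon_k\rho_k$ for all large $k$, where $\varepsilon_k\to0$. Terms with $\rho_k=0$ are allowed.

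## 2 Preliminaries

We recall the two notions under study (see [7] and [5], respectively) and then prove the expansion from which both theorems follow.

**Definition 2.1** The *calmness modulus* of $F:\mathbb R^p\to\mathbb R^q$ at $x$ is

$$\operatorname{cam}(F)(x):=\limsup_{y\to x,\ y\ne x}\frac{\|F(y)-F(x)\|}{\|y-x\|}\in[0,+\infty],$$

and $F$ is *calm* at $x$ if this number is finite.

**Definition 2.2** A nonempty set $T_F(x)\subseteq\mathbb R^{q\times p}$ is an *$H$-differential* of $F$ at $x$ if every sequence $y^k\to x$ has a subsequence along which

$$F(y^k)-F(x)=A(y^k-x)+o(\|y^k-x\|)$$

for some fixed $A\in T_F(x)$. If such a set exists, $F$ is *$H$-differentiable* at $x$.

Call $b\in\mathbb R$ a *secant slope* of $f$ at $x$ if

$$f(\lambda_2(x))-f(\lambda_1(x))=b\,\big(\lambda_2(x)-\lambda_1(x)\big). \tag{4}$$

If $x_2=0$, every real number is a secant slope. If $x_2\neq0$, the only one is

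$$\beta(x):=\frac{f(\lambda_2(x))-f(\lambda_1(x))}{\lambda_2(x)-\lambda_1(x)}. \tag{5}$$

For a unit vector $w\in\mathbb R^{n-1}$ and $a_1,a_2,b\in\mathbb R$, put $v_i(w):=(1,\kappa_iw)\in\mathbb R^n$ and

$$\begin{aligned}
M_w(a_1,a_2,b)&:=bI+\sum_{i=1}^2(a_i-b)\frac{v_i(w)v_i(w)^T}{1+\kappa_i^2}\\
&=\begin{bmatrix}a_1\sin^2\theta+a_2\cos^2\theta&(a_2-a_1)\sin\theta\cos\theta\;w^T\\ (a_2-a_1)\sin\theta\cos\theta\;w&(a_1\cos^2\theta+a_2\sin^2\theta)ww^T+b(I-ww^T)\end{bmatrix}.
\end{aligned} \tag{6}$$

The block form is needed only for comparison with [9].

**Lemma 2.1** *Let $f:\mathbb R\to\mathbb R$ and $x\in\mathbb R^n$.*

*(a) If $b$ is a secant slope of $f$ at $x$, then for every $y\in\mathbb R^n$,*

$$f^{\mathcal L_\theta}(y)-f^{\mathcal L_\theta}(x)=b(y-x)+\sum_{i=1}^2\Big[f(\lambda_i(y))-f(\lambda_i(x))-b\big(\lambda_i(y)-\lambda_i(x)\big)\Big]u_y^{(i)}. \tag{7}$$

*(b) Put $d_i:=u_x^{(i)}$ if $x_2\ne0$, and $d_i:=e$ if $x_2=0$. For $i=1,2$ and all $t$ near $0$,*

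$$f^{\mathcal L_\theta}(x+td_i)-f^{\mathcal L_\theta}(x)=\big[f(\lambda_i(x)+t)-f(\lambda_i(x))\big]d_i. \tag{8}$$

*Proof* (a) By (4), the number $\gamma:=f(\lambda_i(x))-b\lambda_i(x)$ does not depend on $i$. Hence (2) and (3) give

$$f^{\mathcal L_\theta}(y)-by=\sum_{i=1}^2\big[f(\lambda_i(y))-b\lambda_i(y)\big]u_y^{(i)},\qquad f^{\mathcal L_\theta}(x)-bx=\gamma e=\sum_{i=1}^2\gamma\,u_y^{(i)}.$$

Subtract the second equality from the first.

(b) If $x_2=0$, then $f^{\mathcal L_\theta}(x+te)=f(x_1+t)e$. If $x_2\neq0$ and $t$ is small, the second block of $x+td_i$ is a positive multiple of $\bar x_2$, so the spectral vectors are unchanged. The value $\lambda_j$ changes by $t(1+\kappa_i\kappa_j)/(1+\kappa_i^2)$. Since $\kappa_1\kappa_2=-1$, this is $t$ for $j=i$ and $0$ for $j\ne i$. □

**Proposition 2.1** *Let $y^k\to x$ and $\bar y_2^k\to w$. Put $h^k:=y^k-x$ and $\delta_i^k:=\lambda_i(y^k)-\lambda_i(x)$. Suppose that $a_1,a_2\in\mathbb R$ satisfy*

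$$f(\lambda_i(y^k))-f(\lambda_i(x))=a_i\delta_i^k+o(|\delta_i^k|),\qquad i=1,2. \tag{9}$$

*Then, for every secant slope $b$ of $f$ at $x$,*

$$f^{\mathcal L_\theta}(y^k)-f^{\mathcal L_\theta}(x)=M_w(a_1,a_2,b)\,h^k+o(\|h^k\|). \tag{10}$$

*Proof* Passing to the limit in $y_2^k=\|y_2^k\|\bar y_2^k$ gives $x_2=\|x_2\|w$. Therefore, by the Cauchy–Schwarz inequality,

$$w^T(y_2^k-x_2)\ \le\ \|y_2^k\|-\|x_2\|\ \le\ (\bar y_2^k)^T(y_2^k-x_2).$$

The outer terms differ by at most $\|\bar y_2^k-w\|\,\|h^k\|=o(\|h^k\|)$, so (1) yields

$$\delta_i^k=v_i(w)^Th^k+o(\|h^k\|).$$

By (9), the $i$-th bracket in (7) at $y=y^k$ is then $(a_i-b)\,v_i(w)^Th^k+o(\|h^k\|)$. Since $u_{y^k}^{(i)}\to v_i(w)/(1+\kappa_i^2)$, identity (7) becomes (10). □

## 3 Calmness

In this section we compute the calmness modulus. As $\kappa_1\kappa_2=-1$, the vectors $v_1(w)$ and $v_2(w)$ are orthogonal, and $\|v_i(w)\|^2=1+\kappa_i^2$. So $M_w(a_1,a_2,b)$ acts as $a_i$ on $v_i(w)$ and as $b$ on their orthogonal complement, which has dimension $n-2$. Consequently,

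$$\|M_w(a_1,a_2,b)\|=\begin{cases}\max\{|a_1|,|a_2|\}&\text{if }n=2,\\ \max\{|a_1|,|a_2|,|b|\}&\text{if }n\ge3.\end{cases} \tag{11}$$

**Theorem 3.1** *Let $n\ge2$, $\theta\in(0,\pi/2)$, $f:\mathbb R\to\mathbb R$ and $x\in\mathbb R^n$. Put $c_i:=\operatorname{cam}(f)(\lambda_i(x))\in[0,+\infty]$ for $i=1,2$.*

*(a) We have*

$$\operatorname{cam}(f^{\mathcal L_\theta})(x)=\begin{cases}\max\{c_1,c_2\}&\text{if }x_2=0\text{ or }n=2,\\ \max\{c_1,c_2,|\beta(x)|\}&\text{if }x_2\ne0\text{ and }n\ge3.\end{cases} \tag{12}$$

*In particular, calmness of $f^{\mathcal L_\theta}$ at $x$ is equivalent to calmness of $f$ at both $\lambda_1(x)$ and $\lambda_2(x)$.*

*(b) Calmness of $f^{\mathcal L_\theta}$ at every point of $\mathbb R^n$ is equivalent to calmness of $f$ at every point of $\mathbb R$.*

*Proof* (a) "$\ge$" By (8), the modulus is at least $c_1$ and $c_2$. If $x_2\ne0$ and $n\ge3$, there are points $y\ne x$ arbitrarily close to $x$ with $y_1=x_1$ and $\|y_2\|=\|x_2\|$. They have the same spectral values as $x$, so (7) reads $f^{\mathcal L_\theta}(y)-f^{\mathcal L_\theta}(x)=\beta(x)(y-x)$. Thus the modulus is also at least $|\beta(x)|$.

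"$\le$" We may assume that $c_1$ and $c_2$ are finite. Choose $y^k\to x$, $y^k\neq x$, realizing the upper limit that defines $\operatorname{cam}(f^{\mathcal L_\theta})(x)$. With $\delta_i^k$ as in Proposition 2.1, write

$$f(\lambda_i(y^k))-f(\lambda_i(x))=a_i^k\delta_i^k,$$

taking $a_i^k:=0$ when $\delta_i^k=0$. Since $\delta_i^k\to0$, we have $\limsup_k|a_i^k|\le c_i$. Along a subsequence, $\bar y_2^k\to w$ and $a_i^k\to a_i$ with $|a_i|\le c_i$, so (9) holds. Let $b:=\beta(x)$ if $x_2\ne0$, and $b:=0$ otherwise. Proposition 2.1 gives $\operatorname{cam}(f^{\mathcal L_\theta})(x)\le\|M_w(a_1,a_2,b)\|$, and (11) finishes the proof.

(b) Apply (a), noting that each $t\in\mathbb R$ is a spectral value of $te$. □

*Remark 3.1* Formula (12) contains all the estimates of [9, Theorem 3.1]. The lower bounds stated there are $c_1$ and $c_2$. With $m:=\max\{\tan\theta,\cot\theta\}$ and

$$C_1:=\frac{\sqrt2\,m(1+\tan\theta)}{\tan\theta+\cot\theta},\qquad C_2:=\frac{\sqrt2\,m(1+\cot\theta)}{\tan\theta+\cot\theta},$$

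the upper bounds are $C_1c_1+C_2c_2$ for $x_2=0$ and $C_1c_1+C_2c_2+|\beta(x)|$ for $x_2\neq0$. As $m$ is at least each of $1$, $\tan\theta$ and $\cot\theta$, we have $C_1,C_2\ge\sqrt2$. Both bounds therefore follow from (12).

## 4 $H$-differentiability

We now prove the main theorem of [9]. The proof uses only Sect. 2.

**Theorem 4.1** *Let $n\ge2$, $\theta\in(0,\pi/2)$, $f:\mathbb R\to\mathbb R$ and $x\in\mathbb R^n$.*

*(a) Suppose that $T_f(\lambda_i(x))$ is an $H$-differential of $f$ at $\lambda_i(x)$ for $i=1,2$. Then $f^{\mathcal L_\theta}$ is $H$-differentiable at $x$. If $x_2=0$, an $H$-differential is*

$$\Big\{M_w\big(a_1,a_2,\;a_1\cos^2\theta+a_2\sin^2\theta\big)\ \Big|\ a_1,a_2\in T_f(x_1),\ \|w\|=1\Big\}, \tag{13}$$

*and if $x_2\neq0$, an $H$-differential is*

$$\Big\{M_{\bar x_2}\big(a_1,a_2,\beta(x)\big)\ \Big|\ a_i\in T_f(\lambda_i(x)),\ i=1,2\Big\}. \tag{14}$$

*(b) Suppose that $T_{f^{\mathcal L_\theta}}(x)$ is an $H$-differential of $f^{\mathcal L_\theta}$ at $x$. Then, for $i=1,2$, the function $f$ is $H$-differentiable at $\lambda_i(x)$ with the $H$-differential*

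$$\left\{\frac{d_i^TAd_i}{\|d_i\|^2}\ \middle|\ A\in T_{f^{\mathcal L_\theta}}(x)\right\},$$

*where $d_i=u_x^{(i)}$ if $x_2\ne0$, and $d_i=e$ if $x_2=0$.*

*Proof* (a) Let $y^k\to x$, so that $\lambda_i(y^k)\to\lambda_i(x)$. Applying Definition 2.2 to $f$ for $i=1$ and then for $i=2$, we obtain a subsequence along which (9) holds with some $a_i\in T_f(\lambda_i(x))$. Along a further subsequence, $\bar y_2^k$ converges to a unit vector $w$, which equals $\bar x_2$ if $x_2\ne0$. In both (13) and (14), the third argument of $M$ is a secant slope of $f$ at $x$. Hence Proposition 2.1 gives the required expansion with a matrix from the stated set.

(b) Let $t_k\to0$. By Definition 2.2 for the sequence $x+t_kd_i$ and by (8), there are $A\in T_{f^{\mathcal L_\theta}}(x)$ and a subsequence along which

$$\big[f(\lambda_i(x)+t_k)-f(\lambda_i(x))\big]d_i=t_kAd_i+o(|t_k|).$$

Take the inner product with $d_i/\|d_i\|^2$. □

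*Remark 4.1* The sets (13) and (14) are exactly the sets (20) and (21) of [9]. This is seen from the block form in (6) and the identities

$$\frac1{1+\cot^2\theta}=\frac{\tan^2\theta}{1+\tan^2\theta}=\sin^2\theta,\qquad \frac1{1+\tan^2\theta}=\frac{\cot^2\theta}{1+\cot^2\theta}=\cos^2\theta,$$

$$\frac{\cot\theta}{1+\cot^2\theta}=\frac{\tan\theta}{1+\tan^2\theta}=\sin\theta\cos\theta.$$

For the choice of $b$ in (13), the lower right block of (6) reduces to $(a_1\cos^2\theta+a_2\sin^2\theta)I$.

## 5 Final remarks

Identity (7) accounts for the transfer of both calmness and $H$-differentiability from $f$ to $f^{\mathcal L_\theta}$. It also bears on the two questions raised in [9, Sect. 6].

1. The first asks for the exact value of $\operatorname{cam}(f^{\mathcal L_\theta})$, or for a better upper bound. Formula (12) gives the exact value. It shows that the angle $\theta$ affects the modulus only through the spectral values of $x$.

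2. The second asks whether there are $H$-differentials at points with $x_2=0$ besides the two found in [9], and how they are related. At such a point every real number is a secant slope. The proof of Theorem 4.1(a) therefore remains valid if the third argument in (13) is replaced by an arbitrary real-valued function $b(a_1,a_2,w)$. The two sets (20) and (30) of [9] correspond to $b=a_1\cos^2\theta+a_2\sin^2\theta$ and $b=0$. By (6), changing $b$ changes $M_w(a_1,a_2,b)$ by a multiple of $\operatorname{diag}(0,I-ww^T)$. This matrix annihilates every limiting direction of a sequence $y^k\to x$ with $\bar y_2^k\to w$, which explains the freedom. We do not claim that all $H$-differentials arise in this way.
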